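# A Short Proof that Principal Curves are Critical Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Hastie (1984) showed that a curve is self consistent exactly when it is a critical point of the expected squared distance to the data. Here the data have a density with finite second moments, and the curve is defined on a compact interval and does not meet itself. The proofs known to us first show that almost every point has a single closest point on the curve, and then follow that closest point as the curve moves.

We replace both steps by one inequality, obtained by shifting the data along a coordinate axis and expanding a square. The whole proof takes about a page and requires no smoothness of the curve or the density. It also applies to one-to-one surfaces on compact domains and, with bounded perturbations, to one-to-one curves and surfaces that run off to infinity.

# Chapter 1. Introduction

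Picture a cloud of points with a curve drawn through it, each point tied to its closest position on the curve. Now move the curve a little. If the ties stayed attached at the same parameter values, the average squared distance would be a quadratic function of the displacement. Its linear term would vanish for all displacements exactly when every position on the curve is the mean of the points tied to it. Curves with this property are called *principal curves*.

But the ties do not stay attached. A point about equally far from two stretches of the curve can jump from one to the other. The main theorem of Hastie (1984, Theorem 4.3) says that the conclusion survives, and nearly all the work lies in controlling these jumps.

The usual treatment deals with one point at a time, and must first discard the *ambiguity points*, which have several closest positions. We instead bound the average movement of the ties. Each coordinate of a nearly closest position to $x$ is trapped, up to a small error, between the same coordinates of the projections of two shifted copies of $x$. A small shift hardly changes a density, so the two ends of the trap have almost the same expectation.

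The plan is as follows.

- Chapter 2 fixes the definitions and the one fact about densities that we use.
- Chapter 3 contains the complete proof.
- Chapter 4 deals with unit speed perturbations, surfaces and unbounded curves, and shows why self intersections are excluded.
- Chapter 5 compares the proof with earlier ones and gives the sources of its ideas.

# Chapter 2. Background and definitions

## 2.1. Curves and their projections.

Throughout, $X$ is a random vector in $\mathbb R^p$ with density $h$ and $\mathbf E\|X\|^2<\infty$. The moment condition is what makes the distance function below finite. The coordinate vectors are $e_1,\dots,e_p$.

A *curve* is a continuous map $f:\Lambda\to\mathbb R^p$, where $\Lambda=[a,b]$. We write

$$d(x,f)=\min_{\lambda\in\Lambda}\|x-f(\lambda)\|,\qquad D^2(f)=\mathbf E\,d(X,f)^2 .$$

The *projection index* $\lambda_f(x)$ is the largest $\lambda$ attaining the minimum. The next two definitions are Hastie's.

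**Definition**

A one-to-one curve $f$ is *self consistent*, or a *principal curve* of $h$, if

$$\mathbf E\big(X\mid\lambda_f(X)\big)=f(\lambda_f(X)).$$

Like any identity for a conditional expectation, this is understood almost surely.

**Definition**

Let $\mathcal G$ be a class of curves, and for $g\in\mathcal G$ put $f_\epsilon=f+\epsilon g$. Then $f$ is a *critical point* for $\mathcal G$ if, for every $g\in\mathcal G$, the derivative of $D^2(f_\epsilon)$ at $\epsilon=0$ exists and is zero.

Hastie's curves are one-to-one (his section 3.1.2). He also takes $f$ to be differentiable with unit speed, and $h$ to be continuous. We do not need these further conditions.

## 2.2. Shifting a density.

The density enters only through the fact that

$$\omega(v)\stackrel{\rm def}{=}\int|h(x+v)-h(x)|\,dx\longrightarrow0\quad\text{as }v\to0. \tag{2.1}$$

For continuous $h$, as in the original theorem, this follows by dominated convergence from $\omega(v)=2\int\big(h(x)-h(x+v)\big)_+dx$. For general $h$ it is the continuity of translation in $L^1$ (Folland 1999, Proposition 8.5).

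# Chapter 3. Theory for principal curves

## 3.1. Measurability.

**Theorem 3.1**

For every curve $f$, one-to-one or not, $\lambda_f$ is a Borel function.

**Proof**

For $c\in[a,b]$ we have $\lambda_f(x)\ge c$ iff $x$ is equally far from the compact sets $f([c,b])$ and $f([a,b])$. Both distances are continuous in $x$, so $\{\lambda_f\ge c\}$ is closed. ∎

## 3.2. Principal curves are the critical points.

**Theorem 3.2**

Let $X$ have a density and finite second moments, and let $f$ be a one-to-one curve on $[a,b]$.

1. For every curve $g$,
$$\frac{d}{d\epsilon}D^2(f_\epsilon)\Big|_{\epsilon=0}=-2\,\mathbf E\Big[\big(X-f(\lambda_f(X))\big)\cdot g(\lambda_f(X))\Big]. \tag{3.1}$$
2. Let $\mathcal G$ be any class of curves whose linear span contains the polynomial curves. Then $f$ is a principal curve iff it is a critical point for $\mathcal G$.

Taking $\mathcal G$ to be the differentiable curves gives Hastie's theorem. His statement can also be read as requiring $g$ to have unit speed, and section 4.1 covers that reading.

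**Proof of theorem 3.2**

Let $R=\max\|f\|$, $M=\max\|g\|$ and $L_\epsilon=\lambda_{f_\epsilon}(X)$. Put

$$\delta_\epsilon=\mathbf E\|X-f(L_\epsilon)\|^2-D^2(f)\ge0,\qquad A_\epsilon=\mathbf E\big[(X-f(L_\epsilon))\cdot g(L_\epsilon)\big].$$

By the definition of $L_\epsilon$,

$$\mathbf E\|X-f_\epsilon(L_\epsilon)\|^2=D^2(f_\epsilon)\le\mathbf E\|X-f_\epsilon(L_0)\|^2 .$$

Expanding the two squares gives

$$\delta_\epsilon-2\epsilon A_\epsilon\;\le\;D^2(f_\epsilon)-D^2(f)\;\le\;-2\epsilon A_0+\epsilon^2M^2. \tag{3.2}$$

The integrand of $A_\epsilon$ is bounded in absolute value by $M(\|X\|+R)$, so (3.2) forces $\delta_\epsilon\to0$ as $\epsilon\to0$. By lemma 3.2.1 below, $f(L_\epsilon)\to f(L_0)$ in probability. A continuous one-to-one map on a compact set has a continuous inverse, so $L_\epsilon\to L_0$ in probability. Dominated convergence then gives $A_\epsilon\to A_0$.

Dropping $\delta_\epsilon\ge0$ from (3.2), we see that $D^2(f_\epsilon)-D^2(f)$ lies between two quantities of the form $-2\epsilon A_0+o(\epsilon)$. This proves (3.1).

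If $f$ is principal, conditioning on $L_0$ shows that (3.1) is zero for every $g$. Conversely, suppose that (3.1) is zero on $\mathcal G$. By linearity it is zero for $g(\lambda)=\lambda^ke_j$, for all $k\ge0$ and all $j$. Thus the finite signed measure

$$B\mapsto\mathbf E\big[(X_j-f_j(L_0))\,\mathbf 1\{L_0\in B\}\big] \tag{3.3}$$

on $[a,b]$ integrates every polynomial to zero. By the Weierstrass theorem it does the same for every continuous function, so it is the zero measure. This says that $\mathbf E(X\mid L_0)=f(L_0)$. ∎

It remains to show that a point of the curve which is nearly closest on average is near the projection.

**Lemma 3.2.1**

Write $P(x)=f(\lambda_f(x))$ and $R=\max\|f\|$. Let $Y$ be a random point of $f(\Lambda)$, defined jointly with $X$, and let $\delta=\mathbf E\|X-Y\|^2-D^2(f)$. Then for every $j$ and every $t>0$,

$$\mathbf E\,|Y_j-P_j(X)|\le\frac{\delta}{2t}+R\,\omega(2te_j). \tag{3.4}$$

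Consequently $Y\to P(X)$ in mean, and so in probability, as $\delta\to0$.

**Proof**

Fix $x$ and a point $y$ of the curve, and let $\Delta=\|x-y\|^2-d(x,f)^2$. For any vector $v$, the point $z=P(x+v)$ satisfies $\|x+v-z\|^2\le\|x+v-y\|^2$. Expanding,

$$2v\cdot(y-z)\le\|x-y\|^2-\|x-z\|^2\le\Delta .$$

The choices $v=\pm te_j$ give

$$P_j(x-te_j)-\frac{\Delta}{2t}\;\le\;y_j\;\le\;P_j(x+te_j)+\frac{\Delta}{2t}. \tag{3.5}$$

The same bounds hold for the point $P(x)$, with $\Delta=0$. Subtracting,

$$|y_j-P_j(x)|\le\frac{\Delta}{2t}+P_j(x+te_j)-P_j(x-te_j).$$

Now put $(x,y)=(X,Y)$ and take expectations. The first term on the right contributes $\delta/(2t)$. The other two contribute

$$\int P_j(x)\big[h(x-te_j)-h(x+te_j)\big]dx\le R\,\omega(2te_j).$$

This proves (3.4). For the last claim let $\delta\to0$ and then $t\to0$, using (2.1). ∎

The proof of the theorem is now complete. The fact on which the earlier proofs rest was not used, but it follows at once.

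**Corollary**

The ambiguity points of a one-to-one curve have probability zero.

**Proof**

Let $Y$ be the closest point to $X$ with the *smallest* index. It is measurable by theorem 3.1 applied to the reversed curve. Here $\delta=0$, so letting $t\to0$ in (3.4) gives $Y=P(X)$ almost surely. Since $f$ is one-to-one, the smallest and largest closest indices agree almost surely. ∎

# Chapter 4. Further cases

## 4.1. Unit speed perturbations.

Part 2 of theorem 3.2 remains true when $\mathcal G$ consists only of the smooth, one-to-one, unit speed curves. It therefore holds for every class of curves containing these.

Suppose first that $p\ge2$. Given a polynomial $q$ and an index $j$, choose $i\ne j$ and $c>0$ with $|cq'|<1$ on $\Lambda$. Set

$$g_\pm(\lambda)=\Big(\int_a^\lambda\sqrt{1-c^2q'(s)^2}\,ds\Big)e_i\pm c\,q(\lambda)e_j .$$

Both curves are smooth and have unit speed. They are one-to-one because their $i$th coordinate is strictly increasing. Their difference is $2cq\,e_j$, so the span condition holds.

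If $p=1$, the curves $\lambda\mapsto\lambda+c$ span the affine functions. The image of $f$ is the interval with ends $f(a)$ and $f(b)$, so $X-f(L_0)=0$ unless $L_0\in\{a,b\}$. Hence (3.1) depends only on $g(a)$ and $g(b)$. If it vanishes for affine $g$, it therefore vanishes for all $g$.

## 4.2. Surfaces and unbounded curves.

Hastie (1984, section 3.2.2) states an analogue for surfaces without proof, and Hastie and Stuetzle (1989) allow unbounded parameter intervals. For one-to-one maps we can treat both situations together. Ties are now broken by maximizing the first coordinate of the index, then the second, and so on.

**Theorem 4.1**

Let $X$ have a density and finite second moments, and let $\Lambda\subseteq\mathbb R^m$ be closed and nonempty. Let $f:\Lambda\to\mathbb R^p$ be continuous and one-to-one. If $\Lambda$ is unbounded, assume that $\|f(\lambda)\|\to\infty$ as $\|\lambda\|\to\infty$.

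Then (3.1) holds for every bounded continuous $g$. Moreover, $f$ is self consistent iff (3.1) vanishes for all smooth $g:\mathbb R^m\to\mathbb R^p$ with $\|g\|\le1$ and $\|g'\|\le1$.

**Proof**

We make four changes to chapter 3.

- *Measurability.* The set $N(x)$ of closest indices is nonempty and compact. For nonempty closed $C\subseteq\Lambda$, it meets $C$ iff $x$ is equally far from $f(C)$ and $f(\Lambda)$, which is a closed condition on $x$.

  Write $u(x)=\lambda_f(x)$. By compactness, $u_k(x)\ge c$ iff for every $n$ there are rationals $q_i$ within $1/n$ of $u_i(x)$, for $i<k$, such that $N(x)$ meets
  $$\{\lambda:\ \lambda_k\ge c,\ \ |\lambda_i-q_i|\le1/n\text{ for }i<k\}.$$
  By induction each $u_k$ is Borel. This argument applies to $f_\epsilon$ as well.

- *Domination.* With $M=\sup\|g\|$, we have $\|X-f(L_\epsilon)\|\le d(X,f)+2|\epsilon|M$. For $|\epsilon|\le1$ this replaces the bound $\|X\|+R$.

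- *The lemma.* Since $\arctan$ is increasing and 1-Lipschitz, (3.5) holds with $\arctan y_j$ and $\arctan P_j$ in place of $y_j$ and $P_j$. Hence so does (3.4), with $\pi/2$ in place of $R$. This still gives $f(L_\epsilon)\to f(L_0)$ in probability. The growth condition makes $f^{-1}$ continuous.

- *The converse.* Take for $g$ small multiples of $\cos(s\cdot\lambda)e_j$ and $\sin(s\cdot\lambda)e_j$, for $s\in\mathbb R^m$. The measure (3.3) then has zero Fourier transform, so it is zero. ∎

## 4.3. A circle traced twice.

The one-to-one condition cannot simply be deleted. Let $X$ be standard normal in the plane and $r=\mathbf E\|X\|$. Take

$$f(\lambda)=r\big(\cos(\lambda/r),\sin(\lambda/r)\big),\qquad0\le\lambda\le4\pi r .$$

The index $L_0$ lies on the second lap. The length and direction of $X$ are independent, so $\mathbf E(X\mid L_0)=f(L_0)$.

Now take $g(\lambda)=\lambda f(\lambda)/r$. Put $S=L_0$ when $\|X\|\ge r$, and $S=L_0-2\pi r$ otherwise. Then

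$$D^2(f_\epsilon)\le\mathbf E\|X-f_\epsilon(S)\|^2=D^2(f)-4\pi r\epsilon\,\mathbf E(r-\|X\|)_++O(\epsilon^2),$$

so $f$ is not a critical point.

# Chapter 5. Discussion and conclusions

## 5.1. Other proofs.

### 5.1.1. The original argument.

Hastie (1984) shows by a geometric argument, written out in the plane, that the ambiguity points are negligible (Lemma 4.3.2). He shows that $\lambda_{f_\epsilon}(x)$ is continuous at $\epsilon=0$ for the remaining $x$ (Lemma 4.3.1), and then differentiates under the expectation. The journal version (Hastie and Stuetzle 1989, Proposition 4) likewise has a separate result on ambiguity points (Proposition 6). Beinert et al. (2021) quote the theorem from that version.

The comparison (3.2) is an averaged form of Hastie's two bounds. We retain the term $\delta_\epsilon$, because it supplies the hypothesis of lemma 3.2.1.

### 5.1.2. Proofs from general theorems.

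The shortest other route we know is assembled from standard results:

1. By Rademacher's theorem, $d(\cdot,f)$ is differentiable almost everywhere.
2. At a point of differentiability the closest point is unique.
3. At such a point the envelope theorem of Danskin (1967) gives the derivative in $\epsilon$.
4. Dominated convergence and test functions finish the proof.

This is brief to state, but the difficulty sits in the quoted theorems. The first two steps can be made elementary. One uses the monotonicity of the projection along lines, counts its jumps, checks that the ambiguity set is measurable, and applies Fubini's theorem. The compactness argument behind the third step is still needed afterwards. In our proof, (3.2) and lemma 3.2.1 do the work of the first three steps, and both come from expanding squares.

Kobayashi, Hayase and Kim (2024, Theorem 4.8) and O'Brien, Kobayashi and Kim (2025, Proposition 2.9) compute one-sided first variations for compactly supported distributions. They allow other powers of the distance and distributions without a density, which we do not. To obtain (3.1) from their formula, one must still supply the negligibility of the ambiguity set.

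## 5.2. Related ideas.

The closest precedent for lemma 3.2.1 is due to Chazal, Cohen-Steiner and Mérigot (2007, Corollary III.8). They prove that projections onto nearby compact sets are close in $L^1$, so the idea of controlling projections in mean is not ours. Their proof uses the convexity and almost everywhere differentiability of $\|x\|^2-d(x,f)^2$, together with integral geometry. In that language, (3.5) is the familiar monotonicity inequality for approximate subgradients (for these see Rockafellar 1970).

Delattre and Fischer (2017) show that optimal curves of bounded length have a negligible ambiguity set, using the identity $\mathbf EP(X)=\mathbf EX$ that holds at an optimum. O'Brien, Kobayashi and Kim (2025, Proposition 2.17) extend this. Like ours, that argument uses translations and compares means of projections one coordinate at a time. It relies on optimality where we rely on (2.1).

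The semicontinuity argument in theorem 3.1 and the use of polynomial and trigonometric test functions are standard.

## 5.3. Conclusions.

What we add is the direct estimate (3.4) and its use in proving the theorem. The simplification consists of the following.

- No exceptional set of data points is identified, measured or removed.
- No projection is followed pointwise as the curve moves, and no envelope theorem is needed.
- No differential geometry or almost everywhere differentiation theorem is used.
- Under Hastie's hypotheses, the only tools beyond basic measure theory and compactness are dominated convergence and the Weierstrass theorem.
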